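# Annealed Rank Regression and the Statistical Query Limit under General Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone scores can make rank regression far more accurate than least squares, at the price of a non-convex objective. We study how much of this gain can be computed, in a linear model with $n$ observations, $p$ covariates and errors independent of the covariates. Let $\Lambda(s)$ be $s^2$ times the Fisher information of the error after $\mathcal N(0,s^2)$ noise is added to it. For Gaussian covariates, $p\gtrsim\log n$ and every error distribution, we show that the best accuracy of a statistical query algorithm with polynomially many queries is the *last* scale at which $\Lambda$ lies below $p/n$. This holds up to logarithmic factors in that level and an exponentially small remainder. We then construct a polynomial-time rank regression that learns its scores along a decreasing sequence of scales. For sub-Gaussian covariates and $n\gtrsim p\log^4n$, it returns a valid confidence ball under any error distribution. It attains the last crossing at level $(p+k)/n$, up to logarithms, for two classes of unknown errors: densities whose exponential tilts have at most $k$ monotone pieces, and mixtures of $k$ symmetric log-concave laws with a common center. For these classes and Gaussian covariates, exhaustive search attains the *first* crossing instead.

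## 1 Introduction

Least squares makes no use of the shape of the error distribution, although that shape may carry most of the information in a regression. Suppose that $\{(X_i,Y_i)\}_{i=1}^n$ are independent observations from
$$
Y=X^\top\beta^*+\epsilon, \tag{1}
$$
where $X\in\mathbb R^p$ and the error $\epsilon\sim F$ is independent of $X$. Rank regression (Jaeckel, 1972) minimizes $\sum_i a(R_i)(Y_i-X_i^\top\beta)$, where $R_i$ is the rank of the $i$-th residual and $a(\cdot)$ is a non-decreasing score. The generalized rank regression (GRR) of Tu et al. (2026) drops monotonicity, so that the score can be matched to a density that is not log-concave. They show that the resulting non-convex loss has an efficient stationary point, which they reach by a convex stage followed by a non-convex one. Their theory takes the score as given, fixes a smooth density and requires $p^3\log^3n=o(n)$. Irregular families such as the Gamma are left for future work.

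The gain promised by a non-monotone score can be arbitrarily large. A large gain, however, comes from fine features of $F$, and these are blurred in the residuals until $\beta^*$ is already known accurately. This raises two questions.

(a) For given $F$, $n$ and $p$, how much of the gain can an efficient algorithm collect?

(b) Can rank regression collect that much without knowing $F$?

Neither question is visible when $p$ and a regular density are held fixed, because full adaptation is then possible (Bickel, 1982). In that regime, Feng et al. (2024) identify the best convex loss. Rates faster than $n^{-1/2}$ under unknown errors are studied by Kao et al. (2024) and, for location, by Compton and Valiant (2025).

The closest work is that of Compton and Schramm (2026). For symmetric log-concave errors, they nearly attain the known-density rate in polynomial time. For mixtures of $k\ge2$ such laws their estimator is computationally intractable, and they have no efficient counterpart. They also isolate one obstruction. When $m$ errors vanish and the rest are Gaussian, they give an algorithm and a statistical query (SQ) lower bound that nearly meet at $m=p^{3/4}n^{1/4}$; see also Diakonikolas et al. (2025). To our knowledge, the accuracy of efficient algorithms has not been characterized for general $F$.

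We answer (a) in the SQ model for every distribution $F$, with no assumption on its density, moments, symmetry or shape. Write $f_s$ for the density of $\epsilon+sZ$, where $Z$ is an independent standard normal variable, and put $\Lambda(s)=s^2\mathcal I(f_s)$, where $\mathcal I$ is Fisher information. For Gaussian covariates and $p\gtrsim\log n$, Theorem 1 identifies the best accuracy with the largest $s$ at which $\Lambda(s)$ is below $p/n$, up to logarithmic factors in this level.

For (b), we perturb the residuals with artificial Gaussian noise and regress that noise on the resulting ranks. The fitted values serve as a GRR score. We take one sub-gradient step, halve the perturbation and repeat. For sub-Gaussian covariates, Theorem 2 gives an oracle inequality and a confidence ball for every $F$. Corollary 4 shows that the procedure reaches the limit in Theorem 1, up to logarithms, over two broad classes with complexity $k\lesssim p$. One of them is the mixture class of Compton and Schramm.

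Several ingredients have a history. The equation $\Lambda(s)=p/n$ appears in Bean et al. (2013), for log-concave errors and $p$ proportional to $n$. In the same regime, such fixed points describe message passing and other first-order methods (Barbier et al., 2019; Celentano et al., 2020). Smoothed Fisher information was developed for location estimation by Gupta et al. (2022, 2023). Learning a score by predicting added noise is denoising score matching (Vincent, 2011), and decreasing noise levels are used by Song and Ermon (2019) and in graduated non-convexity (Blake and Zisserman, 1987). Our contribution is the matching pair of finite-sample bounds for arbitrary $F$, together with their adaptive attainment by ranks.

Section 2 introduces $\Lambda$ and states the SQ characterization. Section 3 presents the algorithm, Section 4 compares it with estimators of unrestricted cost, and Section 5 concludes. All proofs are in the supplementary material following the references.

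We write $|\cdot|_2$ for the Euclidean norm, $|b|_\Sigma=(b^\top\Sigma b)^{1/2}$, and $\|\cdot\|$ for the operator norm. The $\mathcal N(0,s^2)$ density is $\gamma_s$, with $\gamma=\gamma_1$, and $[x]_M=\max\{-M,\min(x,M)\}$. We assume $n\ge3$. The distribution $F$ may depend on $n$ and $p$. Constants $c,C$ never depend on $n$, $p$ or $F$ unless indicated.

## 2 Smoothed Information and Efficient Estimation

For $s>0$, define
$$
\psi_s(w)=\mathbb E(Z\mid\epsilon+sZ=w)=-s\frac{f_s'(w)}{f_s(w)},\qquad \Lambda(s)=\mathbb E\,\psi_s^2(\epsilon+sZ)=s^2\mathcal I(f_s).
$$
On the quantile scale, $\psi_s$ is proportional to the optimal GRR score for the smoothed error. We have $0<\Lambda\le1$, and $\Lambda(s)/s^2$ is non-increasing because convolution reduces Fisher information. The Cramér–Rao inequality gives
$$
\Lambda(s)\ge s^2/\{s^2+\operatorname{Var}(\epsilon)\}. \tag{2}
$$
The function $\Lambda$ itself need not be monotone. Its first and last crossings of a level $\tau$ are
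$$
\underline r(\tau)=\inf\{s>0:\Lambda(s)>\tau\},\qquad \overline r(\tau)=\sup\{s>0:\Lambda(s)\le\tau\},
$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

A heuristic explains the role of $\overline r$. At distance $s$ from $\beta^*$, the residuals resemble errors smoothed at scale $s$. An ideal Newton step would then have squared error $s^2p/\{n\Lambda(s)\}$, which is an improvement only if $\Lambda(s)>p/n$. A method that starts far away needs this at every scale it passes through.

The following examples are verified in Section F. They concern $0<s\le1$; for $s\ge1$, each has $\Lambda(s)\ge1/2$ by (2).

**Example 1** (Interior jumps). If $F=\frac12\mathcal N(0,1)+\frac12\mathrm{Unif}[-1,1]$, then $\Lambda(s)\asymp s$.

**Example 2** (Unbounded density). If $F$ is Gamma with shape $\nu\in(0,1)$ and unit scale, then $\Lambda(s)\asymp s^\nu$, with constants depending on $\nu$.

**Example 3** (Spike on a normal background). If $F=\alpha\mathcal N(0,\sigma^2)+(1-\alpha)\mathcal N(0,1)$ with $\alpha\le1/2$ and $0\le\sigma\le1$, then
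$$
\Lambda(s)\asymp s^2+\frac{s^2\alpha^2}{w^2(w+\alpha)},\qquad w=(s^2+\sigma^2)^{1/2}.
$$

**Example 4** (Spike on a uniform background). If $F=\alpha\delta_0+(1-\alpha)\mathrm{Unif}[-1,1]$ with $\alpha\le1/2$, then $\Lambda(s)\ge c\alpha$.

### 2.1 Theoretical analysis

Our upper bounds use one condition on the covariates.

**Condition 1.** The vector $X$ is centered, $\Sigma=\mathbb E(XX^\top)$ is positive definite, and $\mathbb E\exp\{(v^\top X)^2/\kappa^2\}\le2$ whenever $|v|_\Sigma=1$.

An SQ algorithm sees the model through an oracle (Feldman et al., 2017). Given a measurable query $\phi:\mathbb R^{p+1}\to[0,1]$, a $\mathrm{VSTAT}(n)$ oracle returns a number within
$$
\max\big\{1/n,\ \sqrt{\operatorname{Var}\phi(X,Y)/n}\big\}
$$
of $\mathbb E\phi(X,Y)$. Queries may be adaptive and randomized. This tolerance is no larger than the usual one, in which $\mathbb E\phi\,(1-\mathbb E\phi)$ replaces the variance, so our lower bound covers both versions.

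**Theorem 1.** *Let $F$ be any distribution on $\mathbb R$.*

*(a) There are absolute constants $c,C>0$ with the following property. Let $X\sim\mathcal N(0,I_p)$, $q\ge2$ and $p\ge C\log(nq)$, and let $s>0$ satisfy*
$$
\Lambda(s)\le\frac{cp}{n\log q}.
$$
*For every algorithm making at most $q$ queries, even one that knows $F$ and $s$, there are a $\beta^*$ with $|\beta^*|_2=\sqrt2s$ and a $\mathrm{VSTAT}(n)$ oracle such that $|\hat\beta-\beta^*|_2\ge s$ with probability at least $9/10$.*

*(b) Assume Condition 1 with $\Sigma=I_p$, and let $|\beta^*|_2\le r_0$. For every $T\ge1$, there is an algorithm depending on $(F,\kappa,r_0)$ that makes at most $pT$ queries and, for every $\mathrm{VSTAT}(n)$ oracle, satisfies*
$$
|\hat\beta-\beta^*|_2\le\max\Big\{\overline r\Big(\frac{C_\kappa\,p\log^3n}{n}\Big),\ 2^{-T}r_0\Big\}.
$$

Thus, for Gaussian covariates, a sufficiently large parameter ball and $q$ polynomial in $n$, the optimal SQ error lies between $\overline r\{cp/(n\log n)\}$ and $\overline r(Cp\log^3n/n)$, apart from the term $2^{-T}r_0$. In particular, a single scale at which $\Lambda$ is small blocks access to all finer features of $F$, however informative they are.

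In Example 3, $\overline r(\tau)\asymp\sqrt\tau$ for every $\sigma$ if $\alpha\le c\tau^{3/4}$ and $\tau\le1/4$. For $\sigma=0$, we have $\overline r(\tau)=0$ if $\alpha\ge C\tau^{3/4}$. This recovers the threshold of Compton and Schramm (2026) in its i.i.d. form. It also shows that a smooth density can have arbitrarily large Fisher information while SQ algorithms gain at most a logarithmic factor over least squares.

**Remark 1.** The algorithm in (b) asks $T$ rounds of $p$ queries. By Bernstein's inequality, fresh sample averages answer all of them with probability $1-1/n$, using $O\{nT\log(npT)\}$ observations. The algorithm is efficient whenever $\psi_s$ and its one-dimensional integrals can be evaluated.

**Remark 2.** Part (a) concerns SQ algorithms, and not all polynomial-time algorithms. Lattice reduction is known to evade SQ bounds in related problems with exact arithmetic structure (Song et al., 2021).

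## 3 An Annealed Algorithm for Solving GRR

From now on, $F$ and $\Sigma$ are unknown. Fix a constant $A\ge1$ and put
$$
L=A\log n,\qquad \tau_K=A^4(p+K)\log^4n/n,\qquad \hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top .
$$

### 3.1 Learning the score from ranks

Draw independent standard normal variables $Z_1,\dots,Z_n$ once. Given $\beta$ and $s>0$, let $W_i=Y_i-X_i^\top\beta+sZ_i$ and $R_i=\#\{j:W_j\le W_i\}$. For a score vector $a\in[-1,1]^n$, let $K(a)$ be its number of constant runs. Define
$$
Q(\beta,s)=\max_{a\in[-1,1]^n}\Big[\frac1n\sum_{i=1}^n\{2Z_ia(R_i)-a(R_i)^2\}-\tau_{K(a)}\Big]. \tag{3}
$$
This is a penalized step-function regression of $Z_i$ on $R_i$. The best level on a block of ranks is the clipped mean of the corresponding $Z_i$, so dynamic programming finds a maximizer $\hat a$ in $O(n^2)$ operations. When $Q(\beta,s)\ge0$, set
$$
\Delta(\beta,s)=s\,\hat\Sigma^{-1}\frac{\sum_i\hat a(R_i)X_i}{\sum_i\hat a(R_i)Z_i}. \tag{4}
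$$
The numerator is minus a sub-gradient of the GRR loss with score $\hat a$, computed from the perturbed responses. The denominator is positive. It calibrates the step by treating $Z_i$ as an extra covariate whose coefficient $s$ is known.

**Algorithm 1** (Annealed rank regression).

*Input:* the data, the constant $A$ and the number of rounds $T$.

1. Set $\beta^{(0)}=0$ and $r_0=\max_iY_i-\min_iY_i$. If $r_0=0$, stop.
2. For $t=0,\dots,T-1$, put $s_t=Lr_t$ and compute $Q(\beta^{(t)},s_t)$.
   - If it is negative, stop.
   - Otherwise set $\beta^{(t+1)}=\beta^{(t)}+\Delta(\beta^{(t)},s_t)$ and $r_{t+1}=r_t/2$.

*Output:* the last pair $(\beta^{(t)},r_t)$, denoted by $(\hat\beta,\hat r)$.

Every round uses the whole sample, and the total cost is $O(np^2+Tn^2)$ for $p\le n$. For large $s$, the target $\psi_s$ is close to the monotone normal score. For small $s$ and regular $F$, it approaches a multiple of the optimal score. The two stages of Tu et al. (2026) thus correspond to the two ends of the schedule.

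### 3.2 Accuracy and confidence sets

Let $\Psi_K$ be the set of functions $\mathbb R\to[-1,1]$ that are constant on each of at most $K$ intervals partitioning $\mathbb R$. The information available to such scores is
$$
\Lambda_K(s)=\sup_{\psi\in\Psi_K}\mathbb E\{2Z\psi(\epsilon+sZ)-\psi^2(\epsilon+sZ)\}
=\Lambda(s)-\inf_{\psi\in\Psi_K}\int(\psi-\psi_s)^2f_s. \tag{5}
$$

**Theorem 2.** *Assume Condition 1, and let $F$ be arbitrary. There is a constant $A_0(\kappa)$ such that, if $A\ge A_0(\kappa)$ and $\tau_1\le1$, then with probability at least $1-1/n$, simultaneously for all $T$,*
$$
|\hat\beta-\beta^*|_\Sigma\le\hat r\le\max\{s^*/L,\ 2^{-T}r_0\},
$$
*where $s^*=\sup\{s>0:\Lambda_K(s)<2\tau_K\text{ for all }K\ge1\}$.*

The first inequality provides a finite-sample confidence ball under every error distribution, without resampling. The second says that the algorithm passes every scale at which some $K$-step score has information above $(p+K)/n$, up to logarithms. To compare $s^*$ with $\overline r$, we limit the oscillation of the optimal score.

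**Condition 2.** For some integer $k$, one of the following holds.

- 2a) $F$ has a density $f$ such that, for every $b\in\mathbb R$, the line can be split into at most $k$ intervals on each of which $e^{bx}f(x)$ is monotone.
- 2b) $F$ is a mixture of $k$ log-concave distributions that are symmetric about a common point. A point mass is allowed as a component.

For smooth positive $f$, Condition 2a) says that the optimal score crosses each level at most $k-1$ times. It holds with $k=2$ for all log-concave densities, $k=3$ for Student and Gamma densities, and $k=5$ for Beta densities. It holds with $k=2m$ for densities having $m$ log-concave pieces. Some restriction is to be expected: in location estimation, adaptation to all symmetric unimodal densities is impossible (Compton and Valiant, 2025).

**Proposition 3.** *Under Condition 2, there is an integer $K\le Ck\log n$ such that $\Lambda_K(s)\ge\Lambda(s)/64-C/n$ for all $s>0$. Here $C$ is absolute.*

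**Corollary 4.** *Assume the conditions of Theorem 2 and Condition 2. For a sufficiently large absolute constant $C$, put*
$$
\tau^*=CA^4(p+k\log n)\log^4n/n.
$$
*Then, with probability at least $1-1/n$,*
$$
|\hat\beta-\beta^*|_\Sigma\le\hat r\le\max\{\overline r(\tau^*),\ 2^{-T}r_0\}.
$$

The algorithm is not told $k$, nor which part of Condition 2 holds. Suppose that the covariates are Gaussian, $p\gtrsim k\log n+\log q$, and $T$ is large. Theorem 1(a) then shows that this bound is no larger than the worst-case error of any $q$-query algorithm that knows $F$ and has oracle parameter $cn/(\log^4n\,\log q)$.

Up to logarithms, the rate is $p/n$ in Example 1 and $(p/n)^{1/\nu}$ in Example 2. In Example 4, the iterates converge geometrically to $\beta^*$ once $\alpha n\ge C_A(p+\log n)\log^4n$. Thus nearly $p$ noiseless responses suffice against a uniform background, whereas SQ algorithms need about $p^{3/4}n^{1/4}$ against a normal one.

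## 4 Comparison with Unrestricted Estimators

Call a pair $(\beta,s)$ *certified* if $Q(\beta,s)\ge0$ and $|\Delta(\beta,s)|_{\hat\Sigma}\le s/L$. Such a $\beta$ is an approximate stationary point of a GRR loss whose score is informative at $\beta$.

**Theorem 5.** *Let $X\sim\mathcal N(0,I_p)$.*

*(a) Under the conditions of Corollary 4, the following holds with probability at least $1-1/n$. Every certified pair satisfies $|\beta-\beta^*|_2\le2s/L$, and $(\beta^*,s)$ is certified whenever $\Lambda(s)>\tau^*$. Hence, for any $\eta>0$, a certified pair whose scale is within $\eta$ of the infimum of certified scales has error at most $\underline r(\tau^*)+\eta$.*

*(b) Let $F$ be arbitrary and $p\ge6$. If $r>0$ satisfies*
$$
\mathcal H(r):=\int_0^r\Lambda(s)\,\frac{ds}{s}\le\frac p{32n},
$$
*then every estimator, even one that knows $F$, has $\sup_{\beta^*}\mathbb P(|\hat\beta-\beta^*|_2\ge r/2)\ge1/2$. In particular, if $p\le n$ and $F$ has a density with $\operatorname{Var}(\epsilon)\mathcal I(f)\le n^b$, one may take $r=\underline r\{c_bp/(n\log n)\}$.*

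When both parts apply, including the last condition in (b), and $k\lesssim p$, the first crossing is the minimax rate up to logarithms in the level. For $p\gtrsim\log n$, the last crossing is the SQ rate. Between the two crossings, an accurate stationary point exists and can be verified quickly, but SQ algorithms cannot find it.

In Examples 1 and 2, part (b) gives lower bounds of order $p/n$ and $(p/n)^{1/\nu}$. For Gaussian covariates, Algorithm 1 is therefore minimax optimal in these examples, up to logarithms, among all estimators.

## 5 Concluding Remarks

The curve $\Lambda$ determines how much of the benefit of non-convex estimation is available to SQ algorithms under Gaussian covariates. For errors satisfying Condition 2 with $k\lesssim p$, rank regression with learned, annealed scores collects that benefit up to logarithms, and its guarantee extends to all sub-Gaussian designs. We have not optimized the logarithmic factors or calibrated $A$ numerically. Sharp constants, and the optimal adaptive rate outside Condition 2, are not settled here.

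## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116, 5451–5460.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.* 110, 14563–14568.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Blake, A. and Zisserman, A. (1987). *Visual Reconstruction*. MIT Press.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

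Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64(2).

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *COLT*.

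Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS*.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Song, Y. and Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. *NeurIPS*.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 1661–1674.

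# Supplementary Material

Write $\ell=\log n$. Constants depend at most on $\kappa$, and in particular not on $A$. Algorithm 1 is equivariant under invertible linear maps of $X$, so we take $\Sigma=I_p$. To *rescale to $s=1$* means to divide $\epsilon$, $\beta$ and $\beta^*$ by $s$. This preserves the classes $\Psi_K$ and Condition 2. Let $\Psi_\infty$ contain all Borel functions $\mathbb R\to[-1,1]$, and define $\Lambda_\infty\le\Lambda$ by (5).

## A Preliminary lemmas

The first lemma shows that clipping the optimal score costs only a constant factor.

**Lemma A.1.** *We have $\psi_1'\le1$ and $\int\psi_1[\psi_1]_1f_1\ge\Lambda(1)/2$.*

*Proof.* Since $f_1''(w)/f_1(w)=\mathbb E(Z^2-1\mid\epsilon+Z=w)$, we have
$$
\psi_1'(w)=1-\operatorname{Var}(Z\mid\epsilon+Z=w).
$$
This is at most one and is integrable under $f_1$. Let $S(x)=x-[x]_1$. Because $|S(\psi_1)|f_1\le|f_1'|$ vanishes at infinity, integration by parts gives
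$$
\int\psi_1S(\psi_1)f_1=\int_{|\psi_1|>1}\psi_1'f_1\le\int_{|\psi_1|>1}f_1\le\int\psi_1[\psi_1]_1f_1 .
$$
Adding $\int\psi_1[\psi_1]_1f_1$ to both ends proves the claim. ∎

The next lemma linearizes the population gradient. Its remainder is proportional to the information, however small that is. This is what allows non-Gaussian covariates and arbitrary $F$.

**Lemma A.2.** *Assume Condition 1. Let $K\le\infty$ and $\psi\in\Psi_K$, and put*
$$
\mu=\mathbb E\{Z\psi(\epsilon+Z)\},\qquad V=\mathbb E\psi^2(\epsilon+Z),\qquad B=\Lambda_K(1)+V+1/n.
$$
*If $|\delta|_2\le1$ and $W=\epsilon+X^\top\delta+Z$, then*
$$
|\mathbb E\{Z\psi(W)\}-\mu|+|\mathbb E\psi^2(W)-V|\le C\ell B|\delta|_2,\qquad
|\mathbb E\{X\psi(W)\}-\mu\delta|_2\le C\ell B|\delta|_2^2 .
$$

*Proof.* Let $m(t)=\mathbb E\psi(\epsilon+Z+t)$ and $V(t)=\mathbb E\psi^2(\epsilon+Z+t)$. Write $h_j$ for the orthonormal Hermite polynomials. Differentiating the normal density gives
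$$
m^{(j)}(t)=\sqrt{j!}\,\mathbb E\{h_j(Z)\psi(\epsilon+Z+t)\}.
$$
Hence $m'(0)=\mu$ and $|m^{(j)}|\le\sqrt{j!}$.

The functions $\pm\psi(\cdot+t)$ and $\pm\psi^2(\cdot+t)$ belong to $\Psi_K$. Inserting them in (5), and using $\psi^4\le\psi^2$, yields
$$
2|m'(t)|\le\Lambda_K(1)+V(t),\qquad 2|V'(t)|\le\Lambda_K(1)+V(t).
$$
By Gronwall's inequality, $\Lambda_K(1)+V(t)\le Be^{|t|/2}$. Therefore
$$
\max\{|m'(t)|,|V'(t)|\}\le Be^{|t|/2}/2. \tag{A.1}
$$

Fix $t$, and let $P$ be the Taylor polynomial of $m'$ at $t$ of degree $d=\lceil C\ell\rceil$. On $[t-1,t+1]$,
$$
|m'-P|\le\sqrt{(d+2)!}/(d+1)!\le1/n\le B,
$$
so $|P|\le2Be^{|t|/2}$ there. Bernstein's inequality for polynomials states that $|P'(t)|\le d\max_{[t-1,t+1]}|P|$. As $P'(t)=m''(t)$, we obtain
$$
|m''(t)|\le C\ell Be^{|t|/2}\quad\text{for all }t. \tag{A.2}
$$

Put $U=X^\top\delta$. Then $\mathbb E\{Z\psi(W)\}=\mathbb Em'(U)$ and $\mathbb E\psi^2(W)=\mathbb EV(U)$. The first claim follows from (A.1), (A.2) and $\mathbb E|U|e^{|U|/2}\le C|\delta|_2$.

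For a unit vector $u$, the identities $\mathbb EX=0$ and $\mathbb E(XU)=\delta$ give
$$
u^\top[\mathbb E\{X\psi(W)\}-\mu\delta]=\mathbb E\big[u^\top X\{m(U)-m(0)-m'(0)U\}\big].
$$
By (A.2) and Hölder's inequality, this is at most $C\ell B\,\mathbb E(|u^\top X|U^2e^{|U|/2})\le C\ell B|\delta|_2^2$. ∎

Let $\xi=(X^\top,Z)^\top$. Write $P_n$ and $P$ for empirical and population averages of functions of $(\xi,\epsilon)$, and put $\omega_K=(p+K)\ell^2/n$. Note that $\tau_K=(AL)^2\omega_K$.

**Lemma A.3.** *Assume Condition 1. With probability at least $1-1/(2n)$, the following holds for all finite $K$, all $\theta\in\mathbb R^{p+1}$ and all $\psi\in\Psi_K$. The function $\psi_\theta=\psi(\epsilon+\xi^\top\theta)$ satisfies*
$$
|(P_n-P)\xi\psi_\theta|_2+|(P_n-P)\psi_\theta^2|\le C\big\{(\omega_KP\psi_\theta^2)^{1/2}+\omega_K\big\}.
$$

*Proof.* We begin with the classical ghost-sample argument. Let $\mathcal G$ be a class of functions bounded by one. Suppose that on any $2n$ points it has a sup-norm $1/n$-net of size at most $e^D$, where $D\ge1$. Let $P_n'$ be an independent copy of $P_n$. Swap paired observations at random and apply Hoeffding's inequality to each element of the net. With probability at least $1-2e^{-D}$,
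$$
|(P_n-P_n')g|\le C\{(P_n+P_n')g^2\,D/n\}^{1/2}+CD/n\quad\text{for all }g\in\mathcal G.
$$
For fixed $g$, Chebyshev's and Markov's inequalities show that $|(P_n'-P)g|\le2(Pg^2/n)^{1/2}$ and $P_n'g^2\le4Pg^2$ hold together with probability at least $1/2$. Conditioning on the first sample, we conclude that the display holds with $P$ in place of $P_n'$ and a larger $C$, with probability at least $1-4e^{-D}$.

The same result for the class $\{g^2/2\}$ gives $P_ng^2\le2Pg^2+CD/n$. Thus, with probability at least $1-8e^{-D}$,
$$
|(P_n-P)g|\le C(Pg^2\,D/n)^{1/2}+CD/n\quad\text{for all }g\in\mathcal G. \tag{A.3}
$$

Now fix a $1/2$-net $\mathcal U$ of the unit sphere in $\mathbb R^{p+1}$, with $|\mathcal U|\le5^{p+1}$, and let $M=C\sqrt\ell$. Let $\mathcal G_K$ consist of the functions $\psi_\theta^2$ and $[u^\top\xi]_M\psi_\theta/M$, for $u\in\mathcal U$.

On $2n$ points, the ordering of the values $\epsilon_i+\xi_i^\top\theta$, including ties, is determined by the signs of at most $2n^2$ affine functions of $\theta$. There are at most $(4n^2+1)^{p+1}$ such sign patterns. Given the ordering, there are at most $(2n+1)^{2K}$ ways to place the runs of $\psi$ and round its levels to multiples of $1/n$. Hence (A.3) applies to $\mathcal G_K$ with $D=C(p+K)\ell$. For $C$ large, the failure probabilities sum over $K$ to at most $1/(4n)$.

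It remains to remove the clipping. For $J=(|u^\top\xi|-M)_+$, sub-Gaussianity and the choice of $M$ give $\mathbb Ee^J\le1+1/n$. Thus $PJ\le1/n$ and $\mathbb P(nP_nJ>x)\le e^{1-x}$. With probability at least $1-1/(4n)$, it follows that $P_nJ\le C(p+\ell)/n$ for all $u\in\mathcal U$. The lemma follows from $M^2D/n\le C\omega_K$ and $|z|_2\le2\max_{u\in\mathcal U}u^\top z$. ∎

## B Proof of Theorem 1

### B.1 The lower bound

We use a hidden direction, as in Diakonikolas et al. (2017), and the conditional Hermite coefficients of Damian et al. (2024). The new step is to bound all these coefficients by one smoothed Fisher information.

For $r>0$, let
$$
\zeta_j(y)=\mathbb E\{h_j(Z)\mid\epsilon+rZ=y\}=\frac{(-r)^jf_r^{(j)}(y)}{\sqrt{j!}\,f_r(y)},\qquad \lambda_j^2=\int\zeta_j^2f_r .
$$
Then $\lambda_j^2\le1$ and $\lambda_1^2=\Lambda(r)$. Let $Z'$ be an independent standard normal variable and $0\le\eta<1$. By Mehler's formula, the law of $(\eta Z+\sqrt{1-\eta^2}Z',\ \epsilon+rZ)$ has density
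$$
\sum_{j\ge0}\eta^jh_j(x)\zeta_j(y) \tag{B.1}
$$
with respect to the product of its marginals. The series converges in $L^2$.

*Step 1: the coefficients.* Take $r=\sqrt2s$. For $j\ge1$, we have $f_r^{(j)}=f_s'*\gamma_s^{(j-1)}$ and $f_r=f_s*\gamma_s$. By the Cauchy–Schwarz inequality,
$$
\frac{(f_r^{(j)})^2}{f_r}\le\frac{(f_s')^2}{f_s}*\frac{(\gamma_s^{(j-1)})^2}{\gamma_s}.
$$
The right side integrates to $\mathcal I(f_s)(j-1)!\,s^{-2(j-1)}$. Hence
$$
\lambda_j^2\le\min\{1,\ 2^j\Lambda(s)\},\qquad j\ge1. \tag{B.2}
$$

*Step 2: mixtures over large sets.* Let $\pi$ be the uniform law on the unit sphere, and let $P_v$ be the law of $(X,Y)$ when $\beta^*=rv$. Under $P_0$, let $X\sim\mathcal N(0,I_p)$ and $Y\sim f_r$ be independent. Put $D=\log(60q)$. For a set $S$ with $\pi(S)\ge e^{-D}$, let $P_S$ be the mixture of the $P_v$ over $\pi(\cdot\mid S)$. We claim that
$$
\chi^2(P_S\,\|\,P_0)\le1/(100n). \tag{B.3}
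$$

Let $u,v$ be independent draws from $\pi(\cdot\mid S)$, and put $\rho=u^\top v$. Replace $X$ by $\eta X+\sqrt{1-\eta^2}X'$, where $X'$ is an independent copy of $X$. Then $P_v$ acquires the density (B.1), evaluated at $(v^\top x,y)$, with respect to $P_0$. The divergence of the modified mixture is therefore $\sum_{j\ge1}\eta^{2j}\lambda_j^2\mathbb E\rho^j$. Each $\mathbb E\rho^j=|\mathbb Ev^{\otimes j}|_2^2$ is non-negative. Letting $\eta\uparrow1$ and using weak lower semicontinuity of $\chi^2$, we get
$$
\chi^2(P_S\,\|\,P_0)\le\sum_{j\ge1}\lambda_j^2\,\mathbb E\rho^j .
$$

For a fixed unit vector $e$, the even moments of $\sqrt p\,e^\top v$ under $\pi$ are at most those of $Z$. Hence $\int e^{p(e^\top v)^2/4}d\pi\le\sqrt2$, and Jensen's inequality gives $\mathbb E(e^\top v)^2\le6D/p$ under $\pi(\cdot\mid S)$. It follows that
$$
\mathbb E\rho^2\le6D/p,\qquad \mathbb E\rho=|\mathbb Ev|_2^2=\sup_e(\mathbb E\,e^\top v)^2\le6D/p .
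$$
By (B.2), $\sum_{j\ge2}\lambda_j^2|\rho|^j$ is at most $8\Lambda(s)\rho^2$ when $|\rho|\le1/4$. It is always at most $2/(1-\rho^2)$. The density of $\rho$ at $x$ is at most $e^D\sqrt p\,(1-x^2)^{(p-3)/2}$. Consequently,
$$
\chi^2(P_S\,\|\,P_0)\le\frac{60\Lambda(s)D}{p}+4e^D\sqrt p\,\Big(\frac{15}{16}\Big)^{(p-5)/2}.
$$
The assumptions on $\Lambda(s)$ and $p$ now give (B.3).

*Step 3: the null answer is usually valid.* Let $\phi$ be a bounded function, with standard deviation $\sigma(\phi)$ under $P_0$. The set
$$
\{v:P_v\phi-P_0\phi>\sigma(\phi)/(10\sqrt n)\}
$$
has measure less than $e^{-D}$. Otherwise, averaging over it would contradict (B.3) and the Cauchy–Schwarz inequality.

Given a query $\phi$, apply this to $\phi$, $-\phi$ and $-(\phi-P_0\phi)^2$. The last function has standard deviation at most $\sigma=\sigma(\phi)$. Outside a set of measure $3e^{-D}$,
$$
|P_v\phi-P_0\phi|\le\frac{\sigma}{10\sqrt n},\qquad P_v(\phi-P_0\phi)^2\ge\sigma^2-\frac{\sigma}{10\sqrt n}.
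$$
If $\sigma\le n^{-1/2}$, the first difference is below $1/n$. Otherwise the variance of $\phi$ under $P_v$ is at least $0.89\sigma^2$. In both cases $P_0\phi$ is a valid answer under $P_v$.

*Step 4: conclusion.* Let the oracle return $P_0\phi$ whenever this is valid, and $P_v\phi$ otherwise. Fix the random seed of the algorithm and run it on the answers $P_0\phi$. Its queries and its output $b$ do not depend on $v$. By Step 3, the same run occurs under $P_v$ outside a set of measure $3qe^{-D}=1/20$.

If $b\ne0$, then $|b-rv|_2<s$ forces $(b^\top v)^2>|b|_2^2/2$. By Markov's inequality, this has measure at most $2/p\le1/20$. If $b=0$, the error is $r>s$. Averaging over the seed and then selecting $v$ proves (a). ∎

### B.2 The upper bound

Let $A$ be large, $L=A\ell$, $\tau=A^4p\ell^3/n$, $r_t=2^{-t}r_0$ and $s_t=Lr_t$. Start at zero, and maintain an estimate $\beta$ with $|\beta-\beta^*|_2\le r_t$. Stop at round $T$, or as soon as $\Lambda(s_t)\le\tau$. In the latter case $r_t\le s_t\le\overline r(\tau)$. It remains to halve the error bound when $\Lambda(s_t)>\tau$.

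Rescale to $s_t=1$, and write $\Lambda=\Lambda(1)$ and $\delta=\beta^*-\beta$. Then $|\delta|_2\le1/L$. Apply Lemma A.2 to $\psi=[\psi_1]_1\in\Psi_\infty$. Here $B\le3\Lambda$, and Lemma A.1 gives $\mu\ge\Lambda/2$. Thus $g=\mathbb E\{X\psi(W)\}$ satisfies
$$
|g-\mu\delta|_2\le C\Lambda/(AL),\qquad \mathbb E\psi^2(W)\le C\Lambda .
$$
With $M$ as in Lemma A.3, ask the $p$ queries
$$
\phi_j(x,y)=\tfrac12+[x_j]_M\,\mathbb E\psi(y-x^\top\beta+Z)/(2M).
$$
Each has variance at most $C\Lambda$, and clipping changes $g_j$ by at most $1/n$. The answers therefore determine a vector $\tilde g$ with $|\tilde g-g|_2\le C(p\ell\Lambda/n)^{1/2}$. Since $\Lambda>\tau$,
$$
|\tilde g/\mu-\delta|_2\le C/(AL)\le1/(2L).
$$
The update $\beta+\tilde g/\mu$ has the required accuracy. ∎

## C Proof of Theorem 2

Let $\mathcal E$ be the event that Lemma A.3 holds, $\|\hat\Sigma-I_p\|\le1/10$, and $r_0\ge|\beta^*|_2$. Since $\tau_1\le1$ and $A$ is large, the covariance bound fails with probability at most $1/(4n)$. This uses the estimate $\|\hat\Sigma-I_p\|\le C\{(p+x)/n\}^{1/2}$, valid with probability $1-2e^{-x}$ when $p+x\le n$ (Vershynin, 2018, Theorem 4.6.1).

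The variable $(X_1-X_2)^\top\beta^*$ is symmetric, has variance $2|\beta^*|_2^2$, and is independent of $\epsilon_1-\epsilon_2$. The Paley–Zygmund inequality thus gives $\mathbb P(|Y_1-Y_2|\ge|\beta^*|_2)\ge c$. Using disjoint pairs, $r_0<|\beta^*|_2$ has probability at most $e^{-cn}\le1/(4n)$. Hence $\mathbb P(\mathcal E)\ge1-1/n$.

**Lemma C.1.** *On $\mathcal E$, the following holds for all $(\beta,s)$ with $|\beta-\beta^*|_2\le s/L$.*

*(i) If $\Lambda_K(s)\ge2\tau_K$ for some $K$, then $Q(\beta,s)\ge0$.*

*(ii) If $Q(\beta,s)\ge0$, then $|\beta+\Delta(\beta,s)-\beta^*|_2\le s/(2L)$.*

*Proof.* Rescale to $s=1$. Put $\delta=\beta^*-\beta$ and $\Lambda_K=\Lambda_K(1)$. For $\psi\in\Psi_K$, let $\mu,V$ be as in Lemma A.2, and define
$$
\hat\mu=P_nZ\psi(W),\quad \hat V=P_n\psi^2(W),\quad \hat g=P_nX\psi(W),\quad \bar B=\Lambda_K+V+\tau_K .
$$
Lemma A.2 gives $P\psi^2(W)\le C\bar B$. As $\omega_K\le\bar B/(AL)^2$, the deviations in Lemma A.3 are at most $C\bar B/(AL)$. Combining the two lemmas with $|\delta|_2\le1/L$, we obtain
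$$
2|\hat\mu-\mu|+|\hat V-V|\le\eta\bar B,\qquad |\hat g-\hat\mu\delta|_2\le\eta\bar B/L, \tag{C.1}
$$
where $\eta=C/A$. Choose $A_0$ so that $\eta\le1/50$.

The vectors $\{\psi(W_i)\}_i$ with $\psi\in\Psi_K$ are exactly the vectors $\{a(R_i)\}_i$ with $K(a)\le K$. Hence
$$
Q(\beta,1)=\max_K(G_K-\tau_K),\qquad\text{where } G_K=\max_{\psi\in\Psi_K}(2\hat\mu-\hat V).
$$
In (5) we may restrict to functions with $V\le\mu$, since otherwise multiplying $\psi$ by $(\mu/V)_+$ increases $2\mu-V$ and makes $V=\mu$. For such functions, $V\le2\mu-V\le\Lambda_K$. Thus (C.1) gives
$$
G_K\ge(1-2\eta)\Lambda_K-\eta\tau_K. \tag{C.2}
$$
This proves (i).

For (ii), let $K=K(\hat a)$, and let $\psi\in\Psi_K$ represent $\hat a$. It attains $G=G_K$, and $G\ge\tau_K$. Comparing $\psi$ with its multiples $t\psi$, $0\le t\le1$, shows that $\hat V\le\hat\mu$. Therefore
$$
\max(\hat V,\tau_K)\le G\le2\hat\mu. \tag{C.3}
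$$
By (C.2), $\Lambda_K\le2G$. By (C.1), $V\le G+\eta\bar B$. It follows that $\bar B\le4G+\eta\bar B$, and so $\bar B\le5G\le10\hat\mu$. The second bound in (C.1) now gives $|\hat g/\hat\mu-\delta|_2\le1/(5L)$. Finally,
$$
|\hat\Sigma^{-1}\hat g/\hat\mu-\delta|_2\le\frac{10}9\cdot\frac1{5L}+\frac19\cdot\frac1L<\frac1{2L}.\qquad ∎
$$

We now prove the theorem on $\mathcal E$. If $r_0=0$, then $\beta^*=0$ and there is nothing to prove. Otherwise, part (ii) and induction give $|\beta^{(t)}-\beta^*|_2\le r_t$ at every round reached. The lemma is uniform in $(\beta,s)$, so reuse of the data is allowed. If the algorithm stops at a round $t<T$, part (i) gives $s_t\le s^*$, that is, $\hat r\le s^*/L$. Otherwise $\hat r=2^{-T}r_0$. ∎

## D Proofs of Proposition 3 and Corollary 4

Rescale to $s=1$ and write $\psi=\psi_1$. By (5), it suffices to find a step function $\chi$ with $|\chi|\le1$ and $O(k\ell)$ pieces such that
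$$
\int(2\psi\chi-\chi^2)f_1\ge\Lambda(1)/64-C/n.
$$

**Under Condition 2a).** We use the variation-diminishing property of the Gaussian kernel (Karlin, 1968). If a finite signed measure has constant sign on each of $m$ consecutive intervals partitioning the line, single points allowed, then its Gaussian convolution has at most $m-1$ sign changes.

Fix $b$ and put $g(x)=e^{bx}f(x)$. For finite $N$, the function $\min(g,N)$ is bounded and piecewise monotone. Its distributional derivative is a measure of the above kind with $m\le2k-1$, counting the break points separately. Hence $\{\min(g,N)*\gamma\}'$ has at most $2k$ sign changes. Letting $N\to\infty$, so does its pointwise limit $(g*\gamma)'$. Since
$$
e^{bx}f_1(x)=e^{b^2/2}(g*\gamma)(x-b),\qquad \{e^{bx}f_1(x)\}'=e^{bx}f_1(x)\{b-\psi(x)\},
$$
the function $\psi-b$ has at most $2k$ sign changes. It is analytic and not identically zero, so its zeros are isolated.

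Let $\chi$ be $\psi$ rounded toward zero to the set $\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Outside a null set, $\chi$ is a step function with $O(k\ell)$ pieces. We have $2\psi\chi-\chi^2\ge\psi\chi\ge0$ everywhere. Where $|\psi|\ge1/n$, we also have $\psi\chi\ge\psi[\psi]_1/2$. Lemma A.1 gives the lower bound $\Lambda(1)/4-n^{-2}$.

**Under Condition 2b).** A related dyadic approximation is used by Compton and Valiant (2025). Take the center to be zero, and write $f_1=\sum_{j=1}^kg_j$. Here $g_j$ is the $j$-th smoothed component multiplied by its weight $w_j$, so it is even and log-concave. By symmetry we work on $(0,\infty)$.

There $g_j$ is non-increasing, while $u_j=-g_j'/g_j$ is non-negative and non-decreasing. Also $\psi=N/f_1$, where $N=\sum_jg_ju_j$. Define $x_j$ by $g_j(x_j)=n^{-2}g_j(0)$. Log-concavity gives $g_j(x_j+y)\le n^{-2}g_j(y)$ for $y\ge0$. Hence
$$
\int_{x_j}^\infty g_j\le n^{-2}w_j,\qquad \int_{x_j}^\infty g_ju_j=g_j(x_j)\le n^{-2}w_j. \tag{D.1}
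$$
Lemma A.1, applied to the component, gives $u_j'\le1$. For $x\le x_j$, it follows that $u_j(x)^2/2\le\int_0^xu_j\le2\ell$.

On $(0,x_j]$, round $g_j$ and $u_j$ down to powers of two, obtaining $\tilde g_j$ and $\tilde u_j$. Set $\tilde u_j=0$ where $u_j<1/n$, and set both to zero beyond $x_j$. Each is a step function with $O(\ell)$ pieces. Put
$$
\tilde f=\sum_j\tilde g_j,\qquad \tilde N=\sum_j\tilde g_j\tilde u_j,\qquad \chi=\min\{1,\tilde N/(4\tilde f)\},
$$
with $0/0=0$, and extend $\chi$ to an odd function. It has $O(k\ell)$ pieces.

The discarded parts of $f_1$ and $N$ are
$$
d=\sum_jg_j\mathbb I(x>x_j),\qquad e=\sum_jg_ju_j\mathbb I(x>x_j\text{ or }u_j<1/n).
$$
By (D.1), $\int d\le n^{-2}$ and $\int e\le2/n$. Moreover,
$$
(f_1-d)/2\le\tilde f\le f_1,\qquad (N-e)/4\le\tilde N\le N.
$$
Let $S_1=\{d>f_1/2\}$ and $S_2=\{e>N/2\}$. Off $S_1$ we have $0\le\chi\le\psi$. Off $S_1\cup S_2$ we also have $\chi\ge[\psi]_1/32$. The exceptional sets satisfy
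$$
\int_{S_1}f_1\le2n^{-2},\qquad \int_{S_1}\psi f_1\le2/n,\qquad \int_{S_2}\psi f_1\le4/n,
$$
where the middle bound uses the Cauchy–Schwarz inequality and $\Lambda\le1$. Since $2\psi\chi-\chi^2\ge-1$ everywhere, Lemma A.1 gives
$$
\int_{\mathbb R}(2\psi\chi-\chi^2)f_1\ge\frac1{32}\int_{\mathbb R}\psi[\psi]_1f_1-\frac Cn\ge\frac{\Lambda(1)}{64}-\frac Cn.\qquad ∎
$$

**Proof of Corollary 4.** With $K$ from Proposition 3, the definition of $\tau^*$ ensures that
$$
\Lambda(s)>\tau^*\quad\Longrightarrow\quad\Lambda_K(s)\ge2\tau_K. \tag{D.2}
$$
Thus $s^*\le\overline r(\tau^*)$, and Theorem 2 applies. ∎

## E Proof of Theorem 5

**Part (a).** Work on $\mathcal E$. If $\Lambda(s)>\tau^*$, then (D.2) and Lemma C.1 show that $(\beta^*,s)$ is certified.

Conversely, let $(\beta,s)$ be certified, and rescale to $s=1$. Use the notation of Lemma C.1 for the selected score, now with no bound on $\delta$. Inequality (C.3) still holds, since it uses only the optimality of $\hat a$ and $Q\ge0$. Lemma A.3 gives $P\psi^2(W)\le2\hat V+C\omega_K\le C\hat\mu$. Its deviations are therefore at most $C\hat\mu/(AL)$.

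Since $\xi$ is standard normal, its component orthogonal to $(\delta^\top,1)^\top$ is independent of $W$. Hence $\mathbb E\{X\psi(W)\}=\mathbb E\{Z\psi(W)\}\delta$ exactly, and
$$
|\hat g/\hat\mu-\delta|_2\le C(1+|\delta|_2)/(AL).
$$
Certification gives $|\hat g/\hat\mu|_2\le\sqrt{1.1}/L$. For large $A$, these two bounds imply $|\delta|_2\le2/L$. The last assertion follows because $L\ge2$.

**Part (b).** Write $\mathrm{MI}$ for mutual information. We first show that
$$
\mathrm{MI}(Z;\epsilon+rZ)\le2\mathcal H(r). \tag{E.1}
$$
This is a form of de Bruijn's identity that needs no moments.

Let $U_1,\dots,U_m$ be independent $\mathcal N(0,r^2/m)$ variables. Put $t_j=jr^2/m$ and $W_j=\epsilon+U_1+\dots+U_j$. Apply (B.1) at scale $\sqrt{t_j}$ with $\eta^2=1/j$. As Kullback–Leibler divergence is at most $\chi^2$,
$$
\mathrm{MI}(U_j;W_j)\le\frac{\Lambda(\sqrt{t_j})}{j}+\frac1{j(j-1)},\qquad j\ge2.
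$$
By the chain rule and the monotonicity of $\Lambda(\sqrt t)/t$, for $1\le j_0<m$,
$$
\mathrm{MI}\Big(\sum_{j>j_0}U_j;\,W_m\Big)\le\sum_{j>j_0}\mathrm{MI}(U_j;W_j)\le\int_0^{r^2}\frac{\Lambda(\sqrt t)}t\,dt+\frac1{j_0}=2\mathcal H(r)+\frac1{j_0}.
$$
Let $m\to\infty$ and then $j_0\to\infty$. Lower semicontinuity of mutual information gives (E.1).

With $P_v$ and $P_0$ as in Section B.1, the left side of (E.1) equals $\mathrm{KL}(P_v\|P_0)$. Draw $v\sim\pi$. For any fixed $b\ne0$, the event $|b-rv|_2<r/2$ forces $b^\top v/|b|_2>\sqrt3/2$, which has probability at most $e^{-3p/8}$. For $b=0$ the event is empty. Fano's inequality gives
$$
\mathbb P(|\hat\beta-rv|_2<r/2)\le\frac{2n\mathcal H(r)+\log2}{3p/8}\le\frac16+\frac{8\log2}{3p}<\frac12 .
$$

For the final statement, let $r=\underline r(\tau)$ with $\tau\le1/2$. For $s<r$, we have $\Lambda(s)\le\min\{\tau,s^2\mathcal I(f)\}$. By (2), $r^2\le2\tau\operatorname{Var}(\epsilon)$. Splitting the integral at $\{\tau/\mathcal I(f)\}^{1/2}$ gives
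$$
\mathcal H(r)\le\frac\tau2\{1+\log(2n^b)\}.
$$
This is at most $p/(32n)$ for $\tau=c_bp/(n\ell)$. ∎

## F Verification of the examples

We use three elementary bounds.

First, $\Lambda$ is convex in $F$, because revealing a mixture label can only increase the second moment of the conditional mean of $Z$.

Second, the Cauchy–Schwarz inequality gives, for $x<y$,
$$
\Lambda(s)\ge\frac{s^2\{f_s(x)-f_s(y)\}^2}{\int_x^yf_s}. \tag{F.1}
$$

Third, a uniform law on an interval of length $b$ satisfies
$$
\Lambda(s)\le C\min(1,s/b). \tag{F.2}
$$
To see this, take the interval $[0,b]$ with $s\le b$, and let $\Phi$ be the normal distribution function. For $x\le b/2$, we have $|f_s'(x)|\le\gamma(x/s)/(sb)$. Log-concavity of $\Phi$ gives $f_s(x)\ge\Phi(x/s)/(2b)$ on the same range. Now use symmetry and $\int\gamma^2/\Phi<\infty$.

*Example 1.* Convexity and (F.2) give $\Lambda(s)\le Cs$. Across $[1,1+s]$, the density $f_s$ drops by at least a constant, and this interval has mass at most $Cs$. Hence (F.1) gives $\Lambda(s)\ge cs$.

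*Example 2.* The density is decreasing on $(0,\infty)$, so $\epsilon$ has the law of $BU$, with $U\sim\mathrm{Unif}[0,1]$ independent of $B>0$. We have $\mathbb P(B\le b)\le F(b)\le Cb^\nu$. Convexity and (F.2) give
$$
\Lambda(s)\le C\int_0^1\mathbb P(B<s/u)\,du\le C_\nu s^\nu.
$$
Conversely, $f_s(0)\ge c_\nu s^{\nu-1}$ and $\mathbb P(\epsilon+sZ\le0)\le C_\nu s^\nu$. Apply (F.1) with $x\to-\infty$ and $y=0$.

*Example 3.* Here $f_s=\alpha\gamma_w+(1-\alpha)\gamma_{w'}$, where $w'=(1+s^2)^{1/2}\ge w$. Since $\gamma_{w'}\ge(w/w')\gamma_w$, we have $f_s\ge c(\alpha+w)\gamma_w$. Therefore
$$
\mathcal I(f_s)\le2+2\alpha^2\int\frac{(\gamma_w')^2}{f_s}\le2+\frac{C\alpha^2}{w^2(w+\alpha)}.
$$
The matching lower bound follows from (2), and from (F.1) on $[0,w]$.

*Example 4.* Applying (F.1) on $[1,1+s]$ gives $\Lambda(s)\ge cs$. Applying it on $[0,s]$ gives $\Lambda(s)\ge c\alpha^2/(\alpha+s)$. Use the first bound for $s\ge\alpha$ and the second for $s<\alpha$. ∎
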